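\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ones}{\mathbf 1}
\newcommand{\tran}{{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\be}{\boldsymbol e}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\bff}{\boldsymbol f}
\newcommand{\bi}{\boldsymbol\iota}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\hx}{\hat{\boldsymbol x}}
\newcommand{\hg}{\hat{\boldsymbol g}}
\newcommand{\hW}{\widehat W}
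\newcommand{\hk}{\tilde h_\kappa}
\newcommand{\col}{\mathrm{col}}
\newcommand{\rms}{\mathrm{rms}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Tight complexity of gradient tracking with periodic global averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient tracking with periodic global averaging (GT-PGA) is a decentralized method that replaces one gossip step in every $\tau$ by an exact average. Feng and Jiang proved that it converges on stochastic nonconvex problems for stepsizes up to order $1/(L(1+\beta\tau^2))$, where $L$ is the smoothness constant and $1-\beta$ is the spectral gap. In this paper, we determine the worst-case iteration complexity of GT-PGA up to universal constants. Under the original assumptions, the largest safe stepsize has order $(1-\beta+\tau^{-1}\log\tau)^2/L$. For symmetric mixing matrices with spectrum bounded away from $-1$, stepsizes of order $(1-\beta+\tau^{-1})/L$ are safe, and the resulting complexity bound is tight for every such matrix that is vertex-transitive. The bounds show that global averaging can slow gradient tracking down. On a ring of $n$ agents, the transient time is $\Theta(n^3\tau^3)$ for $\tau\le n^2$, against $O(n^5)$ with no averaging at all. A small change to the averaging step, with no extra communication, reduces it to $O(n^3\min\{\tau,n^2\})$.
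\end{abstract}

\section{Introduction}

We consider a network of $n$ agents that jointly solve
\begin{equation}\label{eq:prob}
\text{minimize}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x)
\end{equation}
over $x\in\R^d$. The functions $f_i$ are smooth and need not be convex. Agent $i$ can sample stochastic gradients of $f_i$, and it exchanges vectors with its neighbors through a mixing matrix $W$ with spectral gap $1-\beta$.

Gradient Tracking (GT) \cite{DS16,NOS17} solves \eqref{eq:prob} without any bound on the heterogeneity of the $f_i$, but it is slow on poorly connected networks. Periodic global averaging (PGA), introduced for gossip SGD in \cite{CYZ21}, counters poor connectivity with an exact average every $\tau$ iterations. Feng and Jiang \cite{FJ24} combined the two into GT-PGA. Guarantees for such methods take the form
\begin{equation}\label{eq:form}
E_K\lesssim\frac{\Delta_0}{\alpha K}+\frac{\alpha L\sigma^2}{n}+\alpha^2L^2V\sigma^2
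\qquad\text{for stepsizes}\quad 0<\alpha\le\frac{c}{LH}.
\end{equation}
Here $E_K$ is an averaged squared gradient norm, $\Delta_0$ measures the initial error, $\sigma^2$ is the noise level, and $c>0$ is a universal constant. The network enters through the \emph{stepsize factor} $H$ and the \emph{noise factor} $V$. Apart from the form of the initialization term, the proof of \cite[Theorem~1]{FJ24} gives
\begin{equation}\label{eq:FJ}
H=1+\beta\tau^2,\qquad V=\frac{\beta^2\tau^2}{1-\beta^2}.
\end{equation}

Analyses of GT that assume only contraction give a quadratic $H$ and a cubic $V$. These factors are $(1-\beta)^{-2}$ and $(1-\beta)^{-3}$ on a static network \cite{XKK21}, and $\tau^2$ and $\tau^3$ for graph sequences that reach consensus in $\tau$ steps \cite{NJYU23}. The same powers appear in the recent convex analysis of window-contractive sequences in \cite{Alg26}; see \cite{TV26} for linear speedup in the nonconvex case. Better powers are known for static symmetric matrices \cite{KLS21,AY22}. Noise factors that involve the whole spectrum were obtained for decentralized SGD in \cite{TKS26}, and for GT by Alghunaim, Cai, and Sayed \cite{ACS26}. The latter paper is the closest to ours in technique. It treats static networks and strongly convex problems, and it proves a matching lower bound on the noise factor for a family of symmetric networks.

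The static results do not extend directly to GT-PGA, because averaging interrupts a cancellation on which they rely. In GT, each stochastic gradient enters the tracker at one iteration and leaves it at the next. An averaging step between the two events erases the disagreement created by the first but not that created by the second. One gradient per period therefore keeps pushing the agents apart. For GT with local updates, Liu et al.\ \cite{LLKS23} pointed out that such a single-sample correction is noisy. We quantify the effect in the presence of gossip, from above and from below.

Our contributions are the following, where $h:=\min\{\tau,1/(1-\beta)\}$.
\begin{itemize}
\item Under the assumptions of \cite{FJ24}, we find the worst-case iteration complexity of GT-PGA up to universal constants. The stepsize factor can be as small as $\min\{h,\tau/\log(\tau+2)\}^2$, which is below the quadratic order above when gossip is slow, and it can be no smaller.
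\item For symmetric $W$ with eigenvalues $\lambda_i\ge-3/4$, we prove \eqref{eq:form} with $H\asymp h$ and a noise factor $V\lesssim h^2$ given by an explicit sum over the spectrum. All three terms of the resulting complexity are tight for every such $W$ that is vertex-transitive, and for every $\tau$.
\item We deduce that GT-PGA can be polynomially slower than vanilla GT. We then remove the responsible term by averaging several past gradients at the averaging step. This device comes from SCAFFOLD \cite{KKM20} and $K$-GT \cite{LLKS23}.
\end{itemize}
Section~\ref{sec:algo} states the algorithm and the results. Section~\ref{sec:analysis} proves the upper bounds, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Boldface letters denote stacked vectors $\col\{a_1,\ldots,a_n\}\in\R^{nd}$, on which an $n\times n$ matrix $B$ acts as $B\otimes I_d$. We set $J:=\frac1n\ones\ones^\tran$, $\hW:=W-J$, and $t(k):=\mathrm{mod}(k,\tau)$. A \emph{period} is a set of iterations $\{m\tau,\ldots,m\tau+\tau-1\}$. Logarithms are natural.

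\section{Gradient tracking with periodic global averaging}\label{sec:algo}

Algorithm~\ref{alg:gt} lists the method, with the shorthand $\nabla F_i^{(k)}:=\nabla F_i(x_i^{(k)};\xi_i^{(k)})$. Both branches preserve the identity $\sum_ig_i^{(k)}=\sum_i\nabla F_i^{(k)}$. Hence the choice $q=1$ is exactly the algorithm of \cite{FJ24}, and we reserve the name GT-PGA for it. A larger $q$ requires one more vector of memory per agent and the same communication.

\begin{algorithm}[tb]
\caption{GT-PGA ($q=1$) and its variant with an averaged correction ($q>1$)}
\label{alg:gt}
\begin{algorithmic}[1]
\State Input: points $x_i^{(0)}$, stepsize $\alpha>0$, matrix $W$, integers $\tau\ge2$ and $1\le q\le\tau$.
\State Set $g_i^{(0)}=\nabla F_i^{(0)}$.
\For{$k=0,1,\ldots$ and every agent $i$}
\If{$\mathrm{mod}(k+1,\tau)=0$}
\State $x_i^{(k+1)}=\frac1n\sum_j(x_j^{(k)}-\alpha g_j^{(k)})$ and $\tilde g_i=\frac1q\sum_{l=0}^{q-1}\nabla F_i^{(k-l)}$
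\State $g_i^{(k+1)}=\frac1n\sum_j\tilde g_j+\nabla F_i^{(k+1)}-\tilde g_i$
\Else
\State $x_i^{(k+1)}=\sum_jw_{ij}(x_j^{(k)}-\alpha g_j^{(k)})$
\State $g_i^{(k+1)}=\sum_jw_{ij}g_j^{(k)}+\nabla F_i^{(k+1)}-\nabla F_i^{(k)}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\bx^{(k)}$, $\bg^{(k)}$, $\nabla\bF^{(k)}$, and $\nabla\bff^{(k)}$ stack the vectors $x_i^{(k)}$, $g_i^{(k)}$, $\nabla F_i^{(k)}$, and $\nabla f_i(x_i^{(k)})$. Define
\[
\bar x^{(k)}:=\frac1n\sum_ix_i^{(k)},\quad
p^{(k)}:=\frac1n\sum_i\nabla f_i(x_i^{(k)}),\quad
\hx^{(k)}:=(I-J)\bx^{(k)},\quad
\bs^{(k)}:=\nabla\bF^{(k)}-\nabla\bff^{(k)}.
\]
With $\bar s^{(k)}:=\frac1n\sum_is_i^{(k)}$, the mean iterate obeys
\begin{equation}\label{eq:mean}
\bar x^{(k+1)}=\bar x^{(k)}-\alpha(p^{(k)}+\bar s^{(k)}).
\end{equation}
We work in the setting of \cite{FJ24}, with deterministic initial points.

\begin{assumption}[Mixing matrix]\label{ass:mix}
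$W\ones=W^\tran\ones=\ones$ and $\beta:=\|\hW\|_2\in(0,1)$.
\end{assumption}
\begin{assumption}[Smoothness]\label{ass:smooth}
Every $\nabla f_i$ is $L$-Lipschitz on $\R^d$, and $f^\star:=\inf f>-\infty$.
\end{assumption}
\begin{assumption}[Noise]\label{ass:noise}
Conditionally on the samples drawn before iteration $k$, the vectors $s_1^{(k)},\ldots,s_n^{(k)}$ are independent, have mean zero, and have second moments at most $\sigma^2$.
\end{assumption}

The error measure is also that of \cite{FJ24}:
\[
E_K:=\frac1K\sum_{k=0}^{K-1}\Big(\E\|p^{(k)}\|^2+\E\|\nabla f(\bar x^{(k)})\|^2\Big).
\]
The initial error is
\[
\Delta_0:=f(\bar x^{(0)})-f^\star+\frac{\zeta^2}{L}+\frac Ln\|\hx^{(0)}\|^2,
\qquad
\zeta^2:=\frac1n\sum_i\|\nabla f_i(\bar x^{(0)})-\nabla f(\bar x^{(0)})\|^2.
\]
For $\gamma\in[0,1)$, let $h(\gamma):=\min\{\tau,1/(1-\gamma)\}$, so that $h=h(\beta)$. For $\kappa>0$, let $\hk:=\min\{h,\tau/\kappa\}$. If $W$ is normal, with eigenvalues $\lambda_1=1,\lambda_2,\ldots,\lambda_n$, we set
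\[
h_i:=h(|\lambda_i|),\qquad \nu_i:=1+|1-\lambda_i|\,h_i\quad(i\ge2),\qquad \nu:=\max_{i\ge2}\nu_i.
\]
Note that $1\le h_i\le h$, and that $\nu\le8$ when $W$ is symmetric with all $\lambda_i\ge-3/4$.

\begin{theorem}[Convergence]\label{thm:conv}
Under Assumptions~\ref{ass:mix}--\ref{ass:noise}, Algorithm~\ref{alg:gt} satisfies \eqref{eq:form} for all $K\ge1$ in each of the following cases.
\begin{enumerate}
\item[(a)] $q=1$, $W$ is arbitrary, $\kappa$ is any number in $(0,\log(\tau+2)]$, and
\[
H=\hk^2,\qquad V=e^{\kappa/2}\beta^2h^3.
\]
\item[(b)] $q=1$, $W$ is normal, and
\[
H=\nu h,\qquad V=\frac1n\sum_{i=2}^n|\lambda_i|^2\Big(\nu_i^2h_i+\frac{h_i^3}{\tau}\Big).
\]
\item[(c)] $q=\lceil h\rceil$, $W$ is normal, and
\[
H=\nu h,\qquad V=\frac1n\sum_{i=2}^n|\lambda_i|^2\nu_i^2h_i.
\]
\end{enumerate}
\end{theorem}

To state the converse, fix $W$, $\tau$, $L>0$, $\Delta>0$, and $\sigma\ge0$. An \emph{instance} consists of functions, gradient oracles, and initial points, in any dimension, that satisfy Assumptions~\ref{ass:smooth} and~\ref{ass:noise} and have $\Delta_0\le\Delta$. Let $K^\star(\eps)$ be the least $K_0\ge1$ for which some constant stepsize makes GT-PGA achieve $E_K\le\eps$ for all $K\ge K_0$ on all instances. We call $W$ \emph{vertex-transitive} if the permutation matrices that commute with it act transitively on the agents.

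\begin{theorem}[Tight complexity of GT-PGA]\label{thm:tight}
Let Assumption~\ref{ass:mix} hold, let $\tau\ge2$, and let $0<\eps\le L\Delta$.
\begin{enumerate}
\item[(a)] Let $\kappa:=\log(2+\tau\min\{1,\eps/\sigma^2\})$, where the minimum is $1$ if $\sigma=0$. Then
\begin{equation}\label{eq:tight-a}
K^\star(\eps)\lesssim L\Delta\left(\frac{\sigma^2}{n\eps^2}+\frac{\beta h^{3/2}\sigma}{\eps^{3/2}}+\frac{\min\{h,\tau/\kappa\}^2}{\eps}\right).
\end{equation}
For every $\beta\in(0,1)$ and every $n$ divisible by $4$, there is a symmetric $W$ with positive entries for which the reverse inequality holds for all $\tau$, $L$, $\Delta$, $\sigma$, and $\eps$.
\item[(b)] If $W$ is symmetric and vertex-transitive, with all $\lambda_i\ge-3/4$, then
\begin{equation}\label{eq:tight-b}
K^\star(\eps)\asymp L\Delta\left(\frac{\sigma^2}{n\eps^2}+\frac{\sigma}{\eps^{3/2}}\bigg(\frac1n\sum_{i=2}^n\lambda_i^2\Big(h_i+\frac{h_i^3}{\tau}\Big)\bigg)^{1/2}+\frac h\eps\right).
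\end{equation}
The upper bound does not need transitivity.
\end{enumerate}
\end{theorem}

Part (b) covers rings and two-dimensional tori with uniform weights, and the lazy random walk on any connected vertex-transitive graph. We draw four consequences.
\begin{itemize}
\item \emph{Comparison with \eqref{eq:FJ}.} We have $h^2\lesssim1+\beta\tau^2$ and $h^3\lesssim\tau^2/(1-\beta^2)$, so Theorem~\ref{thm:conv}(a) with $\kappa=1$ is never worse. For symmetric $W$ with $\lambda_i\ge-3/4$ and $\tau\le1/(1-\beta)$, part (b) reduces $H$ from $\tau^2$ to $O(\tau)$, and $V$ from $\tau^2/(1-\beta)$ to $O(\tau^2)$.

\item \emph{The stepsize threshold.} With exact gradients, GT-PGA converges for every $W$ when $\alpha L$ is below a constant multiple of $(1-\beta+\tau^{-1}\log\tau)^2$. It can diverge above a larger multiple (Lemma~\ref{lem:neg}). For each matrix in Theorem~\ref{thm:tight}(b), the threshold has order $1-\beta+\tau^{-1}$ (Lemma~\ref{lem:pos}).

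\item \emph{Averaging can hurt.} Treat $L$, $\Delta$, and $\sigma>0$ as constants. The first term of \eqref{eq:tight-b} dominates after a \emph{transient time} of order $n^3V^2+nH^2$. On the ring with weights $1/3$, the gaps $1-|\lambda_i|$ have order $(j/n)^2$ with $1\le|j|\le n/2$. Thus $h\asymp\min\{\tau,n^2\}$ and $V\asymp h^{1/2}+h^{5/2}/\tau$, and the transient time of GT-PGA is
\[
\Theta(n^3\tau^3)\quad\text{if }\tau\le n^2,\qquad
\Theta(n^5+n^{13}/\tau^2)\quad\text{if }\tau\ge n^2.
\]
Letting $\tau\to\infty$ with $K$ fixed in Theorem~\ref{thm:conv}(b) gives $O(n^5)$ for vanilla GT. So GT-PGA has the longer transient whenever $n^{2/3}\ll\tau\ll n^4$, by a factor of order at least $n^4$ at $\tau=n^2$.

\item \emph{The loss is avoidable.} In Theorem~\ref{thm:conv}(c), both $H$ and $V$ are nondecreasing in $\tau$, so more frequent averaging never weakens the guarantee. On the ring, the transient time becomes $O(n^3\min\{\tau,n^2\})$.
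\end{itemize}

Tuning the stepsize to the horizon gives the following rate.

\begin{corollary}\label{cor:rate}
In each case of Theorem~\ref{thm:conv}, if $\Delta_0\le\Delta$ and
\[
\alpha=\min\Big\{\frac c{LH},\Big(\frac{n\Delta}{L\sigma^2K}\Big)^{1/2},\Big(\frac{\Delta}{L^2V\sigma^2K}\Big)^{1/3}\Big\},
\]
then
\[
E_K\lesssim\sigma\Big(\frac{L\Delta}{nK}\Big)^{1/2}+V^{1/3}\Big(\frac{L\Delta\sigma}{K}\Big)^{2/3}+\frac{HL\Delta}{K}.
\]
\end{corollary}

\section{Algorithm analysis}\label{sec:analysis}

The proof of Theorem~\ref{thm:conv} combines the usual descent inequality with a new consensus inequality. The latter is proved in a norm that weights each iteration by its position in the period. Given $K$ and weights $\pi_0,\ldots,\pi_{\tau-1}\ge1$, define, for a random sequence $u$,
\[
\|u\|_\pi^2:=\frac1K\sum_{k=0}^{K-1}\pi_{t(k)}\,\E\|u^{(k)}\|^2.
\]
The same symbol denotes the induced operator norm. When all weights equal $1$ we write $\|u\|_\rms$, so $\|u\|_\rms\le\|u\|_\pi$. Assumptions~\ref{ass:mix}--\ref{ass:noise} hold throughout this section. By induction, they imply that all iterates have finite second moments.

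The first lemma is standard \cite{NJYU23,FJ24}.

\begin{lemma}[Descent inequality]\label{lem:descent}
If $\alpha L\le1/2$, then
\[
E_K\le\frac{4\Delta_0}{\alpha K}+\frac{2\alpha L\sigma^2}{n}+\frac{2L^2}{n}\|\hx\|_\rms^2.
\]
\end{lemma}
\begin{proof}
By smoothness and \eqref{eq:mean},
\[
\E f(\bar x^{(k+1)})\le\E f(\bar x^{(k)})-\alpha\E\langle\nabla f(\bar x^{(k)}),p^{(k)}\rangle+\frac{\alpha^2L}2\Big(\E\|p^{(k)}\|^2+\frac{\sigma^2}n\Big).
\]
Insert $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and $\|\nabla f(\bar x^{(k)})-p^{(k)}\|^2\le L^2\|\hx^{(k)}\|^2/n$, and sum over $k$.
\end{proof}

Next we unroll the consensus error, as in \cite{FJ24,NJYU23}. Let $M_j:=j\hW^j$ and $D_j:=M_j-M_{j-1}$. For a sequence $\bu$, extended by zero to negative indices, let $(\delta\bu)^{(k)}:=\bu^{(k)}-\bu^{(k-1)}$. With $t=t(k)$, define
\begin{align}
(\cM\bu)^{(k)}&:=\sum_{j=1}^tM_j\bu^{(k-j)}+M_t\sum_{l=1}^{q-1}\Big(1-\frac lq\Big)\bu^{(k-t-l)},\label{eq:M}\\
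(\cT\bu)^{(k)}&:=\sum_{j=1}^tD_j\bu^{(k-j)}-\frac1qM_t\sum_{l=1}^q\bu^{(k-t-l)}.\label{eq:T}
\end{align}
In each operator, the first sum is a convolution within the current period. The second sum reads the end of the previous period, and we call it the \emph{boundary part}. The kernel $D_j$ also governs static GT \cite{KLS21,ACS26}, while the boundary part is caused by averaging.

\begin{lemma}[Consensus error]\label{lem:rep}
We have $\cT=\cM\delta$ and $\hx=\bi-\alpha\cT\nabla\bF$, where $\bi^{(k)}:=\hW^k\hx^{(0)}$ for $k<\tau$ and $\bi^{(k)}:=0$ otherwise.
\end{lemma}
\begin{proof}
Let $k_0$ be a multiple of $\tau$. Every sequence satisfies
\begin{equation}\label{eq:tele}
\bu^{(k_0-1)}-\frac1q\sum_{l=1}^q\bu^{(k_0-l)}=\sum_{l=1}^{q-1}\Big(1-\frac lq\Big)(\delta\bu)^{(k_0-l)}.
\end{equation}
Together with summation by parts, this gives $\cT=\cM\delta$.

Let $\hg:=(I-J)\bg$. The averaging step, or the initialization if $k_0=0$, gives
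\[
\hg^{(k_0)}=(I-J)\Big(\nabla\bF^{(k_0)}-\frac1q\sum_{l=1}^q\nabla\bF^{(k_0-l)}\Big),
\]
and $\hx^{(k_0)}=0$ if $k_0>0$. A gossip step reads $\hx^{(k+1)}=\hW(\hx^{(k)}-\alpha\hg^{(k)})$ and $\hg^{(k+1)}=\hW\hg^{(k)}+(I-J)(\delta\nabla\bF)^{(k+1)}$. Hence, for $0\le t<\tau$,
\[
\hx^{(k_0+t)}=\hW^t\hx^{(k_0)}-\alpha M_t\hg^{(k_0)}-\alpha\sum_{j=1}^{t-1}M_j(\delta\nabla\bF)^{(k_0+t-j)}.
\]
By \eqref{eq:tele} and $M_tJ=0$, this is $(\bi-\alpha\cM\delta\nabla\bF)^{(k_0+t)}$.
\end{proof}

For $q=1$, the boundary part of $\cT$ can have unweighted norm of order $h^{3/2}$, even for positive semidefinite $W$. This is too large for case (b), so we give the last iteration of each period a large weight. In case (a) we use geometric weights, in the spirit of the small-gain argument of \cite{NOS17}, but restart them in every period. They allow the error to grow between two averaging steps.

\begin{lemma}[Choice of weights]\label{lem:weights}
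In each case of Theorem~\ref{thm:conv}, there are weights $\pi_t\ge1$ and a number $Q\in[1,8H]$ such that, for every $K$,
\begin{enumerate}
\item[(i)] $\|\cT\|_\pi\lesssim H$ and $\|\cM\|_\pi\lesssim H^2/Q$;
\item[(ii)] $\|\cT\bs\|_\pi^2\lesssim nV\sigma^2$ and $\|\bi\|_\pi^2\lesssim H\|\hx^{(0)}\|^2/K$;
\item[(iii)] $\sum_{j\ge0}\pi_{t(k+j)}(1-\eta)^j\lesssim Q/\eta$ for all $k\ge0$ and $0<\eta\le\min\{1,Q/H\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Sums without limits run over indices below $\tau$. For $\gamma\in[0,1)$,
\begin{equation}\label{eq:sums}
\sum\gamma^j\le h(\gamma),\qquad\sum j\gamma^j\le h(\gamma)^2,\qquad\sum j^2\gamma^{2j}\le\gamma^2h(\gamma)^3.
\end{equation}
The noise vectors are orthogonal in mean square across agents and iterations. So \eqref{eq:T} gives
\begin{equation}\label{eq:var}
\E\|(\cT\bs)^{(k)}\|^2\le\sigma^2\Big(\sum_{j=1}^{t(k)}\|D_j\|_F^2+\frac{1_{\{k\ge\tau\}}}q\|M_{t(k)}\|_F^2\Big).
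\end{equation}
Each residue modulo $\tau$ occurs at most $K/\tau$ times in $\{\tau,\ldots,K-1\}$. Therefore
\begin{equation}\label{eq:var-pi}
\|\cT\bs\|_\pi^2\le\sigma^2\Big(\frac1K\sum_{k=0}^{K-1}\pi_{t(k)}\Big)\sum\|D_j\|_F^2+\frac{\sigma^2}{q\tau}\sum\pi_t\|M_t\|_F^2.
\end{equation}

\emph{Case (a).} Let $Q=1$ if $h\le\tau/\kappa$, and $Q=e^{\kappa/2}$ otherwise. Put $\theta:=Q^{-1/(2\tau)}$ and $\pi_t:=Q\theta^{2t}\in[1,Q]$. Then (iii) is immediate. We claim that
\begin{equation}\label{eq:Q}
h(\theta\beta)\le8\hk,\qquad Q\le8\hk,\qquad Qh\lesssim H.
\end{equation}
This is clear if $Q=1$. Otherwise $\hk=\tau/\kappa$, and the three bounds follow from
\[
1-\theta\ge\frac\kappa{8\tau},\qquad Q\le\sqrt{\tau+2}\le\frac{2\tau}{\log(\tau+2)},\qquad\tau\sqrt{\tau+2}\lesssim\frac{\tau^2}{\log^2(\tau+2)}.
\]

Since $\sqrt{\pi_t}=\theta^j\sqrt{\pi_{t-j}}$, Young's convolution inequality bounds the norms of both convolutions by $2\sum j(\theta\beta)^j\lesssim H$. The operator $\cM$ has no boundary part, and $H\lesssim H^2/Q$. The squared norm of the boundary part of $\cT$ is at most
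\[
\pi_{\tau-1}^{-1}\sum\pi_t\|M_t\|_2^2\le Q\,h(\theta\beta)^3\lesssim H^2.
\]
This proves (i). Next, $\|M_j\|_F^2\le nj^2\beta^{2j}$, so \eqref{eq:sums} and \eqref{eq:var-pi} give $\|\cT\bs\|_\pi^2\le5Qn\beta^2h^3\sigma^2$. Finally, $\|\bi\|_\pi^2\le Qh\|\hx^{(0)}\|^2/K$, and (ii) follows from \eqref{eq:Q}.

\emph{Case (b).} Let $Q=1$, $\pi_{\tau-1}=h$, and $\pi_t=1$ for $t<\tau-1$. After a unitary change of basis, we may treat one eigenvalue $\lambda=\lambda_i$, $i\ge2$, at a time. The kernels become
\[
m_j:=j\lambda^j,\qquad m_j':=m_j-m_{j-1}=\lambda^j-(1-\lambda)m_{j-1}\quad(j\ge1).
\]
By \eqref{eq:sums} and the triangle inequality,
\begin{equation}\label{eq:kernels}
\sum|m_j|\le h_i^2,\quad\sum|m_j|^2\le|\lambda|^2h_i^3,\quad\sum|m_j'|\le\nu_ih_i,\quad\sum|m_j'|^2\le|\lambda|^2\nu_i^2h_i.
\end{equation}
Moreover $|m_j|\ge j|m_{\tau-1}|/(\tau-1)$, so $\tau|m_{\tau-1}|^2\le3\sum|m_j|^2$. As $h\le\tau$, we obtain
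\begin{equation}\label{eq:spike}
\sum\pi_t|m_t|^2\le4|\lambda|^2h_i^3.
\end{equation}

A convolution within periods, with kernel $(a_j)$, has squared norm at most $(\sum|a_j|)^2+h\sum|a_j|^2$. The first term comes from Young's inequality, and the second from Cauchy--Schwarz at the last iteration of the period. This bound is at most $2h^4$ for $\cM$ and at most $2\nu^2h^2$ for $\cT$. The boundary part of $\cT$ reads only iterations of weight $h$, so by \eqref{eq:spike} its squared norm is at most $4h_i^3/h\le4h^2$. This proves (i).

For (ii), combine \eqref{eq:var-pi}, \eqref{eq:kernels}, and \eqref{eq:spike} with $\frac1K\sum_{k<K}\pi_{t(k)}\le1+h/\tau\le2$, and note that $\sum\pi_t\beta^{2t}\le2h$. For (iii), we have $\eta\le1/h$, and the sum is at most
\[
\frac1\eta+\frac h{1-(1-\eta)^\tau}\le\frac1\eta+h+\frac h{\eta\tau}\le\frac3\eta.
\]

\emph{Case (c).} Let $Q=1$ and $\pi_t=1$. By \eqref{eq:kernels}, the convolutions in $\cM$ and $\cT$ have norms at most $h^2$ and $\nu h$. By Cauchy--Schwarz, their boundary parts have squared norms at most $(q-1)h^3\le h^4$ and $h^3/q\le h^2$. The noise bound follows from \eqref{eq:var-pi} and \eqref{eq:kernels}, because $h_i^3/(q\tau)\le h_i$. The bound on $\bi$ and property (iii) are immediate.
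\end{proof}

We can now show that the consensus error is close to the linear response $-\alpha\cT\bs$ to the noise. The same estimate will give one of the lower bounds. In its proof, local gradients are compared with gradients at a moving average of $\bar x^{(k)}$. Comparing them with gradients at $\bar x^{(k)}$ itself would leave a fourth term in \eqref{eq:form}.

\begin{lemma}[Consensus inequality]\label{lem:consensus}
Take the weights of Lemma~\ref{lem:weights}. If $\rho:=\alpha LH$ is at most a sufficiently small universal constant, then
\[
\frac{L^2}n\|\hx+\alpha\cT\bs\|_\pi^2\lesssim\frac{\Delta_0}{\alpha K}+\rho^2\Big(E_K+\frac{\alpha L\sigma^2}n+\alpha^2L^2V\sigma^2\Big).
\]
\end{lemma}
\begin{proof}
Let $\eta:=Q\alpha L$. For $\rho\le1/8$, this lies in the range of Lemma~\ref{lem:weights}(iii). Define
\[
z^{(-1)}:=\bar x^{(0)},\qquad w^{(k)}:=\bar x^{(k)}-z^{(k-1)},\qquad z^{(k)}:=z^{(k-1)}+\eta w^{(k)}.
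\]
By \eqref{eq:mean}, $w^{(0)}=0$ and $w^{(k+1)}=(1-\eta)w^{(k)}-\alpha(p^{(k)}+\bar s^{(k)})$. Cauchy--Schwarz and the orthogonality of the noise give
\[
\E\|w^{(k)}\|^2\le2\alpha^2\sum_{j=0}^{k-1}(1-\eta)^{k-1-j}\Big(\frac{\E\|p^{(j)}\|^2}\eta+\frac{\sigma^2}n\Big).
\]
Put $\omega^{(k)}:=L\|w^{(k)}\|+(1-\eta)^k\zeta$. Exchanging the order of summation and using (iii), we get
\begin{equation}\label{eq:omega}
\|\omega\|_\pi^2\lesssim\frac Q\eta\Big(\frac{\alpha^2L^2E_K}\eta+\frac{\alpha^2L^2\sigma^2}n+\frac{\zeta^2}K\Big)\le E_K+\frac{\alpha L\sigma^2}n+\frac{\Delta_0}{\alpha K}.
\end{equation}

Let $\bz:=\col\{\nabla f_i(\bar x^{(0)})-\nabla f(\bar x^{(0)})\}$, so that $\|\bz\|=\sqrt n\zeta$. We split $\nabla\bff^{(k)}=\ones\otimes\nabla f(\bar x^{(0)})+\bb^{(k)}+\be^{(k)}$, where
\begin{align*}
\bb^{(k)}&:=\col\{\nabla f_i(z^{(k)})-\nabla f(\bar x^{(0)})\}-(1-\eta)^{k+1}\bz,\\
\be^{(k)}&:=\col\{\nabla f_i(x_i^{(k)})-\nabla f_i(z^{(k)})\}+(1-\eta)^{k+1}\bz.
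\end{align*}
The first formula gives $\bb^{(-1)}=0$, in agreement with our convention. Since $\bar x^{(k)}-z^{(k)}=(1-\eta)w^{(k)}$, smoothness yields
\[
\|\be^{(k)}\|\le L\|\hx^{(k)}\|+\sqrt n\,\omega^{(k)},\qquad\|(\delta\bb)^{(k)}\|\le\sqrt n\,\eta\,\omega^{(k)}\qquad(k\ge0).
\]
The operator $\cT$ annihilates $\ones\otimes\nabla f(\bar x^{(0)})$. By Lemma~\ref{lem:rep}, the sequence $\br:=\hx+\alpha\cT\bs$ therefore equals $\bi-\alpha\cT\be-\alpha\cM\delta\bb$. Using (i) and $\alpha L\eta H^2/Q=\rho^2\le\rho$, we find
\[
\frac L{\sqrt n}\|\br\|_\pi\lesssim\frac L{\sqrt n}\|\bi\|_\pi+\rho\Big(\frac L{\sqrt n}\|\br\|_\pi+\frac{\alpha L}{\sqrt n}\|\cT\bs\|_\pi+\|\omega\|_\pi\Big).
\]
For small $\rho$, the term in $\|\br\|_\pi$ on the right is absorbed by the left. Now square, and apply \eqref{eq:omega} and (ii). In particular, (ii) gives $\frac{L^2}n\|\bi\|_\pi^2\lesssim LH\Delta_0/K\le\Delta_0/(\alpha K)$.
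\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We have $\|\hx\|_\rms\le\|\hx+\alpha\cT\bs\|_\pi+\alpha\|\cT\bs\|_\pi$. Since $H\ge1$, Lemmas~\ref{lem:descent}, \ref{lem:weights}, and~\ref{lem:consensus} all apply when $c$ is small. They give
\[
E_K\lesssim\frac{\Delta_0}{\alpha K}+\frac{\alpha L\sigma^2}n+\alpha^2L^2V\sigma^2+\rho^2E_K.
\]
As $\rho\le c$, the last term is absorbed by the left side for small enough $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
In the first term of \eqref{eq:form}, bound $1/\alpha$ by the sum of the reciprocals of the three candidates for $\alpha$. In the second and third terms, bound $\alpha$ by the second and third candidates, respectively.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:tight}]
Take $1/(\alpha L)=C(H+\sigma^2/(n\eps)+\sigma\sqrt{V/\eps})$ with a large universal $C$. Then \eqref{eq:form} and $\eps\le L\Delta$ give
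\begin{equation}\label{eq:KHV}
K^\star(\eps)\lesssim L\Delta\Big(\frac{\sigma^2}{n\eps^2}+\frac{\sqrt V\sigma}{\eps^{3/2}}+\frac H\eps\Big).
\end{equation}
For \eqref{eq:tight-b}, use Theorem~\ref{thm:conv}(b) and $\nu\le8$. For \eqref{eq:tight-a} with $h\le\tau/\kappa$, use Theorem~\ref{thm:conv}(a) with $1$ in place of $\kappa$. If $h>\tau/\kappa$, use it with $\kappa$ itself. In this case $\kappa>1$ and $\sigma^2\le\tau\eps/(e^\kappa-2)$, so
\[
\frac{V\sigma^2}{H^2}\le\frac{e^{\kappa/2}\kappa^4\sigma^2}\tau\le\frac{e^{\kappa/2}\kappa^4}{e^\kappa-2}\,\eps\lesssim\eps.
\]
The middle term of \eqref{eq:KHV} is then dominated by the last.
\end{proof}

\section{Worst-case examples}\label{sec:lower}

Throughout this section, $q=1$, $0<\eps\le L\Delta$, and $\alpha$ is a stepsize for which $E_K\le\eps$ for all $K\ge K_0$ on all instances. The first lemma bounds $K_0$ in terms of $1/\alpha$. Every other example imposes an upper bound on $\alpha$. All the oracles add noise that is independent across agents and iterations.

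\begin{lemma}[Identical quadratics]\label{lem:quad}
We have $K_0\ge\Delta/(4\alpha\eps)$, $\alpha L\le2$, and $\alpha L\sigma^2\le n\eps$.
\end{lemma}
\begin{proof}
Let $f_i(x)=\mu x^2/2$ on $\R$, with a common initial point. Then $p^{(k)}=f'(\bar x^{(k)})$ and $\bar x^{(k+1)}=(1-\alpha\mu)\bar x^{(k)}-\alpha\bar s^{(k)}$. First use no noise and $\bar x^{(0)}=\sqrt{2\Delta/\mu}$. For $\mu=\eps/\Delta$, the $k$th summand of $E_K$ is $4\eps(1-\alpha\mu)^{2k}$. It is at least $2\eps$ for $k<1/(4\alpha\mu)$, which proves the first claim. For $\mu=L$, the iterates diverge unless $\alpha L\le2$. Finally, if $\sigma>0$, take $\mu=L$ and noise of variance $\sigma^2$. Then $E_K$ tends to $2\alpha L\sigma^2/(n(2-\alpha L))\ge\alpha L\sigma^2/n$, the limit being infinite if $\alpha L=2$.
\end{proof}

The second example uses a jump in curvature to turn disagreement into gradient bias. This mechanism underlies the lower bounds for local SGD in \cite{GYM22}. A related lower bound for static GT, also based on the first absolute moment of a Gaussian response, is given in \cite{ACS26}.

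\begin{lemma}[Noise factor]\label{lem:noise}
Let $W$ be symmetric and vertex-transitive, and take $H$ and $V$ from Theorem~\ref{thm:conv}(b). Then $\min\{\alpha L,1/H\}^2\,V\sigma^2\lesssim\eps$.
\end{lemma}
\begin{proof}
Let $L_0:=\min\{L,\rho_0/(\alpha H)\}$, with a small universal $\rho_0$ chosen below. Take $d=1$, $f_i'(x)=L_0(3x+|x|)/4$, $\bx^{(0)}=0$, and Gaussian noise of variance $\sigma^2$. The functions are $L_0$-smooth, and $\Delta_0=0$. At every iteration, $p=\frac{L_0}4(3\bar x+\frac1n\sum_i|x_i|)$ and $|f'(\bar x)|\ge L_0|\bar x|/2$. Hence
\[
\frac{L_0}n\sum_i|x_i-\bar x|\le4|p|+8|f'(\bar x)|.
\]
Define a seminorm by $N(\bu)^2:=\frac1K\sum_{k<K}\E(\frac1n\sum_i|u_i^{(k)}|)^2$. Then $L_0^2N(\hx)^2\le80E_K$, and $N(\bu)\le\|\bu\|_\pi/\sqrt n$ for every $\bu$. The triangle inequality and Lemma~\ref{lem:consensus}, applied with $L_0$ in place of $L$, give
\begin{equation}\label{eq:reverse}
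\alpha^2L_0^2N(\cT\bs)^2\lesssim E_K+\frac{\alpha L\sigma^2}n+\rho_0^2\alpha^2L_0^2V\sigma^2.
\end{equation}

The vector $(\cT\bs)^{(k)}$ is centered Gaussian, and \eqref{eq:var} holds with equality. By transitivity, all its coordinates have the same variance. A centered Gaussian $Z$ has $(\E|Z|)^2\asymp\E Z^2$. So, by Jensen's inequality,
\[
\liminf_{K\to\infty}N(\cT\bs)^2\gtrsim\frac{\sigma^2}n\sum_{i=2}^nv_i,\qquad
v_i:=\frac1\tau\sum_{t=0}^{\tau-1}\Big(m_t^2+\sum_{j=1}^t(m_j')^2\Big),
\]
where $m_j$ and $m_j'$ are the kernels for $\lambda=\lambda_i$.

Let $j_0:=\lceil h_i/2\rceil\le2\tau/3$. For $1\le j\le j_0$, Bernoulli's inequality gives $|m_j|\ge j|\lambda|/2$, so $\sum_{j\le j_0}m_j^2\gtrsim\lambda^2h_i^3$. If $\lambda\ge0$, then $\nu_i\le2$ and $\sum_{j\le j_0}(m_j')^2\ge m_{j_0}^2/j_0\gtrsim\lambda^2h_i$. If $\lambda<0$, then $\nu_i\le3h_i$ and $|m_j'|\ge|m_j|$. In both cases $\sum_{j\le j_0}(m_j')^2\gtrsim\lambda^2\nu_i^2h_i$. At least $\tau/3$ values of $t$ satisfy $t\ge j_0$, and therefore $\frac1n\sum_iv_i\gtrsim V$.

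Let $K\to\infty$ in \eqref{eq:reverse}, and choose $\rho_0$ small enough to absorb the last term. With Lemma~\ref{lem:quad}, we obtain $\alpha^2L_0^2V\sigma^2\lesssim\eps$.
\end{proof}

The last two examples locate the stepsize thresholds.

\begin{lemma}[A slow positive mode]\label{lem:pos}
If $W$ is as in Theorem~\ref{thm:tight}(b), then $\alpha L\lesssim1/h$.
\end{lemma}
\begin{proof}
Let $C\ge2$ be a large universal constant. If $h\le C^2$, the claim follows from $\alpha L\le2$. Suppose that $h>C^2$ and $\alpha L\ge2C/h$. We construct a noiseless instance on which $E_K$ is unbounded.

Since $\beta>3/4$, it is an eigenvalue of $W$. By transitivity, the orthogonal projector onto its eigenspace has constant diagonal, so its columns have equal lengths. Rescale them to unit vectors $\phi_i\in\R^n$. Then $\sum_i\phi_i=0$ and $\sum_jw_{ij}\phi_j=\beta\phi_i$. Put $\chi:=C/h$ and $L_0:=\chi/\alpha\le L/2$. For $b\in\R$, define
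\[
f_i(y,u):=L_0\Big(\frac34y^2+(y+b)\langle\phi_i,u\rangle\Big),\qquad(y,u)\in\R\times\R^n.
\]
Each $f_i$ is $2L_0$-smooth, and $f=\frac34L_0y^2\ge0$. Start all agents at $(y_0,0)$. By induction, $x_i=(y,r\phi_i)$ and $g_i=L_0(\frac32y+r,v\phi_i)$ at every iteration. The state $(y,r,v)$ starts at $(y_0,0,y_0+b)$ and evolves as
\[
y^+=y-\chi\big(\tfrac32y+r\big),\qquad r^+=\lambda(r-\chi v),\qquad v^+=\lambda v+y^+-y,
\]
with $\lambda=\beta$ at a gossip step and $\lambda=0$ at an averaging step.

Write these two linear maps as $I+\chi B$ and $S$. We have $\chi\le1/C$ and $(1-\beta)/\chi\le1/C$. Hence $B=B_0+O(1/C)$ and $S=S_0+O(1/C)$, where
\[
B_0=\begin{bmatrix}-3/2&-1&0\\0&0&-1\\-3/2&-1&0\end{bmatrix},\qquad
S_0=\begin{bmatrix}1&0&0\\0&0&0\\0&0&0\end{bmatrix}.
\]
The eigenvalues of $B_0$ are $1/2$, $0$, and $-2$. The spectral projector for $1/2$ is $P=\frac15(1,-2,1)^\tran(-3,-2,4)$, and $\tr(S_0P)=-3/5$. Simple real eigenvalues remain real under small real perturbations, and they and their projectors vary continuously. So, for large $C$, the map $\Phi:=S(I+\chi B)^{\tau-1}$ over one period satisfies
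\[
|\tr\Phi|\ge\tfrac12(1+0.4\chi)^{\tau-1}-C_1(1+0.1\chi)^{\tau-1},
\]
with a universal $C_1$ that does not depend on $C$. Since $\chi(\tau-1)\ge C/2$, the right side exceeds $3$ for large $C$. Thus $\Phi$ has an eigenvalue of modulus greater than $1$.

The range of $\Phi$ lies in the plane $r=0$. We can therefore choose $(y_0,b)$ so that the state grows exponentially along a subsequence of the multiples of $\tau$. Scaling $(y_0,b)$ ensures $\Delta_0\le\Delta$. If $E_K$ were bounded, then $y^{(k)}$ and $\frac32y^{(k)}+r^{(k)}$ would be $O(\sqrt k)$. The same would hold for $r^{(k)}$, and for $v^{(k)}=-r^{(k+1)}/(\beta\chi)$ at multiples $k$ of $\tau$. This is a contradiction.
\end{proof}

For Theorem~\ref{thm:tight}(a), let $4$ divide $n$ and split the agents into pairs. Let $\Pi$ be the permutation matrix that swaps the members of every pair, and set
\begin{equation}\label{eq:pairs}
W:=\beta\Pi+(1-\beta)J.
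\end{equation}
This matrix is symmetric and vertex-transitive, and its entries are positive. Besides the eigenvalue $1$, it has the eigenvalue $-\beta$ with multiplicity $n/2$ and the eigenvalue $\beta$ with multiplicity $n/2-1$.

\begin{lemma}[A slow negative mode]\label{lem:neg}
For the matrix \eqref{eq:pairs} and the value of $\kappa$ in Theorem~\ref{thm:tight}(a), we have $\alpha L\lesssim\hk^{-2}$.
\end{lemma}
\begin{proof}
Let $C\ge10$ be a large universal constant, and put $\chi:=C/\hk$ and $L_0:=8\chi^2/(\alpha\beta)$. Then
\begin{equation}\label{eq:chi}
\chi\ge C(1-\beta),\qquad\chi\tau\ge C\max\{1,\kappa\},\qquad\chi\le C\log(h+2)/h.
\end{equation}
The last bound holds because $\log(x+2)/x$ is decreasing and $1\le h\le\tau$. So there is a constant $C_2$, depending only on $C$, such that $h\ge C_2$ implies
\[
\tau\ge12,\qquad\beta\ge\tfrac12,\qquad\chi\le\tfrac12,\qquad24\alpha L_0h^{3/2}\le1.
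\]
If $h<C_2$, the claim follows from $\alpha L\le2$. Suppose, for a contradiction, that $h\ge C_2$ and $\alpha L\ge16\chi^2$. Then $L_0\le L$.

Let $c_i=1$ on half of the pairs and $c_i=-1$ on the others. Take $d=1$, $\bx^{(0)}=0$, and
\[
f_i'(x)=L_0\Big(\frac x4+\frac{c_ix}2+\frac{|x|}8\Big)+b_i,
\]
where the two constants $b_i$ in each pair sum to zero. These functions are $L_0$-smooth. Also $f'(x)=L_0(x/4+|x|/8)$, so $0$ minimizes $f$, and $\Delta_0\le\Delta$ if the $b_i$ are small.

\emph{Step 1: the error measure detects large iterates.} Let $z:=\frac1n\sum_i|x_i|$ and $\psi:=\frac1n\sum_ic_ix_i$. Then $p=L_0(\bar x/4+\psi/2+z/8)$, so
\[
L_0z\le8|p|+16|f'(\bar x)|+4L_0|\psi|.
\]
The vector $(c_i)$ is an eigenvector of $\hW$ for $\beta$. By Lemma~\ref{lem:rep}, $\psi$ is $-\alpha$ times the image of $\frac1n\sum_ic_i\nabla F_i$ under the scalar version of $\cT$ with $\lambda=\beta$. By \eqref{eq:kernels}, that operator has unweighted norm at most $2h+h^{3/2}\le3h^{3/2}$. The $b_i$ cancel in its input, so $\|\psi\|_\rms\le3\alpha h^{3/2}(L_0\|z\|_\rms+\sigma)$. Using $24\alpha L_0h^{3/2}\le1$ and $\alpha L_0\le16\chi^2$, we get
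\begin{equation}\label{eq:detect}
L_0\|z\|_\rms\le36\sqrt{E_K}+384\chi^2\tau^{3/2}\sigma.
\end{equation}

\emph{Step 2: growth within a period.} Fix a pair $(i,i')$ with $c_i=-1$, ordered so that $b_{i'}\ge b_i$. At iteration $k$,
\[
f_i'(x_i)-f_{i'}'(x_{i'})=-a_k(x_i-x_{i'})+b_i-b_{i'}\quad\text{for some }a_k\in[L_0/8,3L_0/8].
\]
Put $y_k:=(-1)^k(x_i^{(k)}-x_{i'}^{(k)})$ and $r_k:=a_ky_k-(-1)^k(s_i^{(k)}-s_{i'}^{(k)})$, with $r_{-1}:=0$. Lemma~\ref{lem:rep}, applied to the eigenvalue $-\beta$, gives
\begin{equation}\label{eq:positive}
y_k=\alpha\sum_{j=1}^{t(k)}j\beta^j(r_{k-j}+r_{k-j-1})+\alpha(b_{i'}-b_i)k\beta^k1_{\{k<\tau\}}.
\end{equation}
All coefficients here are nonnegative.

Consider a period starting at $k_0$, and let $k_0-1\le k_1<k_0+\tau-1$. Suppose that $r_k\ge0$ for $k_0-1\le k\le k_1$, and that the pair receives no noise in this period after iteration $k_1$. By induction, $r_k\ge0$ until the period ends. Moreover, $u_t:=r_{k_1+1+t}$ satisfies
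\[
u_t\ge\chi^2\sum_{j=1}^tj\beta^{j-1}u_{t-1-j}\qquad(t\ge0)
\]
within the period. With equality and $u_{-1}=1$, this recursion has the generating function $\sum_{t\ge0}u_tX^t=\chi^2X/((1-\beta X)^2-\chi^2X^2)$. Its solution is thus $\frac\chi2((\beta+\chi)^t-(\beta-\chi)^t)$. Since $\beta+\chi\ge1+\chi/2\ge e^{\chi/3}$ and $0\le\beta-\chi\le1$, comparison gives
\begin{equation}\label{eq:growth}
r_{k_1+1+t}\ge\frac\chi2\big(e^{\chi t/3}-1\big)r_{k_1}\qquad\text{for }0\le t\le k_0+\tau-2-k_1.
\end{equation}

\emph{Step 3: the case $\eps\ge\sigma^2$.} Here $\kappa=\log(\tau+2)$. Use no noise, and let $b_{i'}=-b_i>0$ be small. By \eqref{eq:positive}, all $r_k$ are nonnegative and $r_{\tau-1}>0$. Apply \eqref{eq:growth} with $k_1=m\tau-1$ and $t=\tau-1$. By \eqref{eq:chi}, each period multiplies $r_{m\tau-1}$ by at least
\[
\frac\chi2\big(e^{\chi\tau/6}-1\big)\ge\frac{\chi\tau}2\ge2.
\]
As $r_k\le nL_0z^{(k)}$, inequality \eqref{eq:detect} shows that $E_K$ is unbounded. This is a contradiction.

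\emph{Step 4: the case $\eps<\sigma^2$.} Let all $b_i=0$. Let each noise variable equal $\pm\sigma\sqrt\tau$ with probability $1/(2\tau)$ each, and $0$ otherwise. Fix a period starting at $k_0$, and condition on the earlier iterations. Equation \eqref{eq:positive} is now invariant under a change of sign, so we may assume $r_{k_0-1}\ge0$.

Consider the following event: exactly one of the $2\tau$ noise variables of the pair in this period is nonzero, it occurs at an iteration $k_1\le k_0+\tau/4$, and it contributes positively to $r_{k_1}$. Its probability is at least
\[
2\cdot\frac\tau4\cdot\frac1{2\tau}\Big(1-\frac1\tau\Big)^{2\tau}\ge\frac1{64}.
\]
On this event, \eqref{eq:positive} shows that the hypotheses of Step~2 hold and that $r_{k_1}\ge\sigma\sqrt\tau$. Every $k$ in the period with $t(k)\ge\tau/2$ has $k-k_1-1\ge\tau/6$. For these $k$, \eqref{eq:growth} gives
\[
L_0|y_k|\ge r_k\ge\frac\chi2\big(e^{\chi\tau/18}-1\big)\sigma\sqrt\tau.
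\]
Take expectations and sum over the $n/4$ pairs with $c_i=-1$. At least a third of the iterations in a period have $t(k)\ge\tau/2$. With $A:=\chi\tau$, we conclude that
\[
\liminf_{K\to\infty}L_0\|z\|_\rms\gtrsim\frac\sigma{\sqrt\tau}A\big(e^{A/18}-1\big).
\]
The last term of \eqref{eq:detect} is $384A^2\sigma/\sqrt\tau$, and $A\ge C\max\{1,\kappa\}$. Hence, for large $C$,
\[
\liminf_{K\to\infty}E_K\ge\frac{\sigma^2}\tau e^{A/10}\ge\frac{\sigma^2}\tau e^\kappa=\frac{2\sigma^2}\tau+\eps>\eps.
\]
This is again a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:tight}]
By Lemma~\ref{lem:quad},
\[
K_0\ge\frac{L\Delta}{4\eps}\cdot\frac1{\alpha L},\qquad\frac1{\alpha L}\ge\frac{\sigma^2}{n\eps}.
\]
This gives the first term in both parts.

In part (b), Lemma~\ref{lem:pos} gives $1/(\alpha L)\gtrsim h\asymp H$. Then $\min\{\alpha L,1/H\}\asymp\alpha L$, and Lemma~\ref{lem:noise} gives $1/(\alpha L)\gtrsim\sigma\sqrt{V/\eps}$. This proves \eqref{eq:tight-b}.

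In part (a), use the matrix \eqref{eq:pairs}. Lemma~\ref{lem:neg} gives $1/(\alpha L)\gtrsim\hk^2$. It remains to show, for $\sigma>0$, that
\begin{equation}\label{eq:middle}
\frac1{\alpha L}\gtrsim\frac{\beta h^{3/2}\sigma}{\sqrt\eps}.
\end{equation}
For this matrix, the factors in Theorem~\ref{thm:conv}(b) satisfy $H\asymp h^2$ and $V\ge\beta^2h^3/2$. So Lemma~\ref{lem:noise} gives $\min\{\alpha L,h^{-2}\}^2\beta^2h^3\sigma^2\lesssim\eps$. If $\alpha L\le h^{-2}$, this is \eqref{eq:middle}. Otherwise it says that $X:=h\eps/\sigma^2\gtrsim\beta^2$. By Bernoulli's inequality,
\[
\kappa\le\log\Big(2+\frac\tau hX\Big)\le\frac\tau h\log(2+X),
\]
so $h\le(1+\log(2+X))\hk$. Therefore
\[
\frac{\beta h^{3/2}\sigma}{\sqrt\eps}=\frac{\beta h^2}{\sqrt X}\le\frac{\beta(1+\log(2+X))^2}{\sqrt X}\,\hk^2\lesssim\hk^2\lesssim\frac1{\alpha L}.
\]
Here the fraction is bounded for $X\le1$ because $X\gtrsim\beta^2$, and for $X\ge1$ because $\beta<1$.
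\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the iteration complexity of GT-PGA up to universal constants, both in the worst case over mixing matrices and for each symmetric vertex-transitive matrix with spectrum bounded away from $-1$. Global averaging enlarges the range of safe stepsizes. It also amplifies the noise of one gradient per period, and this can outweigh the gain. Averaging $\lceil h\rceil$ past gradients at the averaging step keeps the stepsize range of Theorem~\ref{thm:conv}(b) and removes the extra noise term.

Our lower bounds concern GT-PGA with a constant stepsize, the measure $E_K$, and accuracy that must persist for all $K\ge K_0$. They do not restrict other algorithms, such as those that combine large batches with repeated gossip \cite{YHC22}, and we do not claim them for $\|\nabla f(\bar x^{(k)})\|^2$ alone. We leave open matching bounds for individual networks that are directed or not vertex-transitive, and for the variant with $q>1$.

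\begin{thebibliography}{10}

\bibitem{Alg26}
S.~A. Alghunaim.
\newblock Stochastic gradient tracking over time-varying networks: One-step {L}yapunov analysis.
\newblock arXiv:2608.16271, 2026.

\bibitem{ACS26}
S.~A. Alghunaim, H.~Cai, and A.~H. Sayed.
\newblock On the spectral dependence of decentralized stochastic gradient tracking.
\newblock arXiv:2611.07958, 2026.

\bibitem{AY22}
S.~A. Alghunaim and K.~Yuan.
\newblock A unified and refined convergence analysis for non-convex decentralized learning.
\newblock {\em IEEE Transactions on Signal Processing}, 70:3264--3279, 2022.

\bibitem{CYZ21}
Y.~Chen, K.~Yuan, Y.~Zhang, P.~Pan, Y.~Xu, and W.~Yin.
\newblock Accelerating gossip {SGD} with periodic global averaging.
\newblock In {\em International Conference on Machine Learning}, pages 1791--1802, 2021.

\bibitem{DS16}
P.~Di~Lorenzo and G.~Scutari.
\newblock {NEXT}: In-network nonconvex optimization.
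\newblock {\em IEEE Transactions on Signal and Information Processing over Networks}, 2(2):120--136, 2016.

\bibitem{TV26}
Distributed stochastic gradient tracking over time-varying networks: Linear speedup for smooth nonconvex optimization.
\newblock Preprint, arXiv:2612.42328.

\bibitem{FJ24}
S.~Feng and X.~Jiang.
\newblock Accelerating gradient tracking with periodic global averaging.
\newblock arXiv:2403.11293, 2024.

\bibitem{GYM22}
M.~Glasgow, H.~Yuan, and T.~Ma.
\newblock Sharp bounds for federated averaging (local {SGD}) and continuous perspective.
\newblock In {\em International Conference on Artificial Intelligence and Statistics}, 2022.

\bibitem{KKM20}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~U. Stich, and A.~T. Suresh.
\newblock {SCAFFOLD}: Stochastic controlled averaging for federated learning.
\newblock In {\em International Conference on Machine Learning}, pages 5132--5143, 2020.

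\bibitem{KLS21}
A.~Koloskova, T.~Lin, and S.~U. Stich.
\newblock An improved analysis of gradient tracking for decentralized machine learning.
\newblock In {\em Advances in Neural Information Processing Systems}, 2021.

\bibitem{LLKS23}
Y.~Liu, T.~Lin, A.~Koloskova, and S.~U. Stich.
\newblock Decentralized gradient tracking with local steps.
\newblock arXiv:2301.01313, 2023.

\bibitem{NOS17}
A.~Nedi{\'c}, A.~Olshevsky, and W.~Shi.
\newblock Achieving geometric convergence for distributed optimization over time-varying graphs.
\newblock {\em SIAM Journal on Optimization}, 27(4):2597--2633, 2017.

\bibitem{NJYU23}
E.~D.~H. Nguyen, X.~Jiang, B.~Ying, and C.~A. Uribe.
\newblock On graphs with finite-time consensus and their use in gradient tracking.
\newblock arXiv:2311.01317, 2023.

\bibitem{TKS26}
Y.~Takezawa, A.~Koloskova, and S.~U. Stich.
\newblock Improved convergence analysis of topology dependence in decentralized {SGD}.
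\newblock arXiv:2606.09154, 2026.

\bibitem{XKK21}
R.~Xin, U.~A. Khan, and S.~Kar.
\newblock An improved convergence analysis for decentralized online stochastic non-convex optimization.
\newblock {\em IEEE Transactions on Signal Processing}, 69:1842--1858, 2021.

\bibitem{YHC22}
K.~Yuan, X.~Huang, Y.~Chen, X.~Zhang, Y.~Zhang, and P.~Pan.
\newblock Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization.
\newblock arXiv:2210.07863, 2022.

\end{thebibliography}

\end{document}
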